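# Utilitarian Algorithm Configuration for All Utility Functions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Utilitarian algorithm configuration tunes an algorithm's parameters so that its runtime has high expected utility. For infinite parameter spaces, the COUP procedure finds, with probability $1-\delta$, a configuration within $\epsilon$ of the top $\gamma$-fraction. However, its guarantee covers one utility function, fixed before the search begins. We introduce SOUP (Simultaneously Optimal Utilitarian Procrastination), which makes the same anytime guarantee simultaneously for every utility function lying below a given one, $u$. The utility can therefore be chosen after the results are in. We also determine the cost of this guarantee. For continuous $u$, the optimal worst-case expected time is of order
$$\frac{\ln(1/\gamma)\,\ln\big(1/(\epsilon\gamma\delta)\big)}{\gamma\,\epsilon^{3}}\int_{\{t\,:\,u(t)>c\epsilon\}}u(t)^2\,dt ,$$
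with different absolute constants $c$ in the upper and lower bounds. The lower bound holds even if the utility is known to within $O(\epsilon)$. When $u$ is the log-Laplace utility used to evaluate COUP, SOUP covers every utility below $u$ within a logarithmic factor of COUP's worst-case time for $u$ alone.

## 1 Introduction

*Algorithm configuration* is the task of choosing parameter values that make an algorithm work well on a distribution of inputs. In the utilitarian version of the task, a configuration is scored by the expected value of a decreasing function of its runtime. Graham & Leyton-Brown (2025) brought this objective to infinite parameter spaces with COUP. Their main result (their Theorem 2) says that, for a given utility function, with probability $1-\delta$ each phase $p$ of COUP ends with an $(\epsilon_p,\gamma_p)$-optimal configuration. As they point out, users may find it hard to specify that function. A user may want to see some runtimes and then revise it, and one tuning effort may have to serve many users with different deadlines. The theorem covers neither situation.

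In this paper we strengthen the theorem by placing "for every utility function" inside the probability. Our procedure, SOUP, ends each phase with a rule that maps a utility function to a configuration without further runs. With probability $1-\delta$, every answer of every such rule is $(\epsilon_p,\gamma_p)$-optimal. A better analysis of COUP could not give this result, because COUP samples too few configurations. We show that order $\epsilon^{-1}\gamma^{-1}\ln(1/\gamma)$ configurations are sufficient and can be necessary. We also prove upper and lower bounds on total time that match, logarithmic factors included, up to constant factors in time and accuracy. We assume nothing about the parameter space or the runtime distributions.

Section 2 reviews earlier work. Section 3 treats a finite set of configurations. Section 4 presents SOUP and the main theorem. Section 5 gives the lower bound and a comparison with COUP, and Section 6 concludes.

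## 2 Background

Choosing a good configuration is a form of approximate best-arm identification. With finitely many arms, Successive Elimination (Even-Dar et al., 2002) discards arms as soon as they are provably inferior, and Mannor & Tsitsiklis (2004) give lower bounds. With infinitely many arms, one competes with a quantile of the arm distribution (Aziz et al., 2018). Ren et al. (2019) show that returning $k$ good arms requires $\Omega(k\epsilon^{-2}\ln(k/\delta))$ samples. Gong & Sellke (2023) reduce the dependence on $\delta$ from $\ln^2(1/\delta)$ to $\ln(1/\delta)$ by estimating the target quantile from cheap evaluations. In these works the objective is fixed and every sample has unit cost.

In configuration, a sample costs the time it takes, and runs may be capped. Graham et al. (2023a) derive utility functions over runtime from axioms. Graham et al. (2023b) give Utilitarian Procrastination, which optimizes such a function over a finite set. COUP applies an optimistic variant to a growing random pool of about $\gamma_p^{-1}\ln(p^2/\delta)$ configurations. The closest later work is by Graham et al. (2026), who sharpen COUP's confidence bounds and sampling rules. Their guarantees still concern one utility function. They address uncertainty about it through a case study on a fixed list of solvers. Wurth et al. (2026) also postpone the choice of a time preference, in a Bayesian race among anytime algorithms.

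For a fixed list of candidates, it is well known that one estimate of each CDF can serve many objectives (Chandak et al., 2021; Huang et al., 2021). With an infinite space there is a further difficulty: the list must *contain* a good candidate for every objective. Small lists of this kind have been studied for databases with known attributes and linear scores, under the names $k$-regret sets (Agarwal et al., 2017) and rank-regret representatives (Asudeh et al., 2019). They are related to the $\varepsilon$-nets of Haussler & Welzl (1987), whose size is controlled by a dimension. Our utilities form an infinite-dimensional family, and our candidates are known only through capped runs.

We borrow several tools. Our estimator allocates runs to captimes in the manner of multilevel Monte Carlo (Giles, 2008). Our bound on the pool size adapts bracketing for monotone functions (van der Vaart & Wellner, 1996). Our lower bound uses a point set of Pach & Tardos (2013), and we combine disjoint copies of it as Kupavskii et al. (2016) do for half-spaces. Its last step is an analogue, for capped runs, of the bound of Ren et al. (2019).

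## 3 The Case of Few Configurations

Each configuration $a$ has a runtime distribution $\mathcal D_a$ on $[0,\infty)$, and runs on fresh instances are independent. A run with runtime $t$ and captime $\kappa$ costs $\min(t,\kappa)$. It reveals $t$ if $t\le\kappa$, and otherwise reveals only that $t>\kappa$. The *time* of a procedure is the total cost of its runs.

A *utility function* is a non-increasing map $v:[0,\infty)\to[0,1]$. We write $U_a(v)=\mathbb E_{t\sim\mathcal D_a}[v(t)]$, and use the same notation for any bounded measurable function. Fix a utility function $u$ with $u(0)=1$ and $u(t)\to0$ as $t\to\infty$. Let $\mathcal U_u$ be the set of all utility functions $v\le u$. For example, if $u$ is the indicator of $[0,\kappa]$, then $\mathcal U_u$ holds every utility function that vanishes after $\kappa$.

The user names a nonempty class $\mathcal U\subseteq\mathcal U_u$. COUP's setting is $\mathcal U=\{u\}$, and our main interest is $\mathcal U=\mathcal U_u$. A *selector* is a map $\hat a$ from $\mathcal U$ to the configurations under consideration.

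For $y>0$, let $\tau(y)$ be the length of the interval $\{t:u(t)>y\}$, and let
$$V(y)=\int_0^{\tau(y)}u(t)^2\,dt\ \le\ \tau(y).$$
All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say otherwise.

Algorithm 1 estimates a configuration's expected utility for all of $\mathcal U_u$ at once. It divides time into the bands $B_k=\{t:2^{-k}<u(t)\le2^{1-k}\}$ and spends fewer runs on later bands. Since $B_k\subseteq[0,\tau(2^{-k})]$, its output can be computed from the capped observations.

> **Algorithm 1: Estimate$(a,\alpha,\eta)$**
>
> 1. Set $K=\lceil\log_2(2/\alpha)\rceil$ and $m=256\,\alpha^{-2}\ln\frac{16}{\alpha^2\eta}$.
> 2. For $k=1,\dots,K$, run $a$ on $m_k=\lceil m4^{-k}\rceil$ fresh instances with captime $\tau(2^{-k})$. Call the runtimes $t_{k1},\dots,t_{km_k}$.
> 3. Return the map $\widehat U_a(v)=\sum_{k=1}^K\frac1{m_k}\sum_{j=1}^{m_k}v(t_{kj})\,\mathbf 1[t_{kj}\in B_k]$.

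A call is *accurate* if $|\widehat U_a(v)-U_a(v)|\le\alpha$ for all $v\in\mathcal U_u$.

**Lemma 1.** *For $\alpha,\eta\in(0,1)$, a call to Estimate$(a,\alpha,\eta)$ is accurate with probability at least $1-\eta$. Its time is always at most $700\,V(\alpha/4)\,\alpha^{-2}\ln\frac{16}{\alpha^2\eta}$.*

Proofs appear in the appendices. The idea here is that the variance contributed by a band is proportional to its probability, and these probabilities sum to at most one.

Algorithm 2 uses this estimator in Successive Elimination. It drops a configuration once that configuration is provably inferior under every utility in $\mathcal U$.

> **Algorithm 2: Race$(A,\mathcal U,\epsilon,\delta)$**
>
> 1. Set $I=A$ and $n=|A|$.
> 2. For $r=1,\dots,\lceil\log_2(2/\epsilon)\rceil$, with $\alpha_r=2^{-r}$:
>    - Set $\widehat U_i=\text{Estimate}(i,\alpha_r,\delta\alpha_r/n)$ for each $i\in I$.
>    - Remove from $I$ every $i$ such that $\widehat U_i(v)<\max_{i'\in I}\widehat U_{i'}(v)-2\alpha_r$ for all $v\in\mathcal U$.
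> 3. Return the selector $\hat a(v)=\arg\max_{i\in I}\widehat U_i(v)$.

When $\mathcal U$ consists of all utility functions between two given ones, the removal test is a linear program in the values of $v$ at the observed runtimes. The test can also be skipped, which forfeits only the gap-dependent bound below. Define
$$\Delta_i=\inf_{v\in\mathcal U}\Big(\max_{i'\in A}U_{i'}(v)-U_i(v)\Big),\qquad T(x;n,\delta)=\frac{V(x/32)}{x^2}\ln\frac{2n}{x\delta}.$$

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. Race always spends time $O(T(\epsilon;n,\delta))$ on each configuration. With probability at least $1-\delta$, it spends time $O\big(T(\max\{\Delta_i,\epsilon\};n,\delta)\big)$ on each $i\in A$, and*
$$U_{\hat a(v)}(v)\ge\max_{i\in A}U_i(v)-\epsilon\qquad\text{for all }v\in\mathcal U.$$

## 4 The Case of Many Configurations: SOUP

Now let configurations be drawn from a distribution $\mathcal D_{\mathcal A}$ on an arbitrary space $\mathcal A$. For $\gamma\in(0,1)$, let
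$$OPT^\gamma(v)=\max\Big\{\mu:\Pr_{a\sim\mathcal D_{\mathcal A}}[U_a(v)\ge\mu]\ge\gamma\Big\}.$$
This equals $\sup\{\mu:\Pr[U_a(v)\le\mu]\le1-\gamma\}$, the benchmark of Graham & Leyton-Brown (2025). We use their notion of optimality, with the utility made explicit.

**Definition 1.** A configuration $a$ is *$(\epsilon,\gamma)$-optimal for $v$* if $U_a(v)\ge OPT^\gamma(v)-\epsilon$.

We need a random pool that contains such a configuration for every $v\in\mathcal U$. A union bound over a sup-norm cover will not do, since $\mathcal U_u$ generally has no finite cover at small radii. Instead we use approximations that are accurate for most configurations.

**Definition 2.** An *$(\epsilon,\zeta)$-bracket* is a pair of bounded measurable functions $w^-\le w^+$ with $\Pr_a[U_a(w^+)-U_a(w^-)>\epsilon]\le\zeta$. It *contains* $v$ if $w^-\le v\le w^+$.

Let $M(r)\le\infty$ be the least number of closed sup-norm balls of radius $r$, centered at utility functions, that cover $\mathcal U$. Set
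$$H(\epsilon,\zeta)=\min\Big\{\ln M(\epsilon/2),\ \big\lceil 2/\epsilon\big\rceil\ln(7/\zeta)\Big\}.$$
Any upper bound on $H$, such as the second term alone, may be used in its place.

**Lemma 2.** *For every $\mathcal D_{\mathcal A}$ and all $\epsilon,\zeta\in(0,1)$, there is a family of at most $e^{H(\epsilon,\zeta)}$ $(\epsilon,\zeta)$-brackets such that each $v\in\mathcal U$ is contained in one of them.*

The logarithmic dependence on $\zeta$ is essential. The standard $L_1$ bracketing bound for monotone functions, followed by Markov's inequality, would give an exponent of order $1/(\epsilon\zeta)$. We do better by rounding the *values* of $v$ coarsely and the *times* at which it drops finely. The brackets depend on the unknown runtime distributions, but SOUP needs only their number.

> **Algorithm 3: SOUP**
>
> **Input:** independent draws $a_1,a_2,\dots$ from $\mathcal D_{\mathcal A}$; the function $u$; a class $\mathcal U\subseteq\mathcal U_u$; parameters $\delta,\epsilon_p,\gamma_p\in(0,1)$.
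>
> For $p=1,2,\dots$, until stopped:
>
> 1. Set $\delta_p=\delta/(4p^2)$ and $n_p=\Big\lceil\frac{2}{\gamma_p}\Big(H\big(\frac{\epsilon_p}2,\frac{\gamma_p}2\big)+\ln\frac1{\delta_p}\Big)\Big\rceil$.
> 2. Let $\mathcal A_p$ be the list $a_1,\dots,a_{n_p}$.
> 3. Output $\hat a_p=\text{Race}(\mathcal A_p,\mathcal U,\epsilon_p/2,\delta_p)$.

Call phase $p$ *representative* if $\max_{i\in\mathcal A_p}U_i(v)\ge OPT^{\gamma_p}(v)-\epsilon_p/2$ for every $v\in\mathcal U$.

**Lemma 3.** *With probability at least $1-\delta/2$, every phase of SOUP is representative.*

Together with Theorem 1, this gives our main theorem. Write
$$\Phi(\epsilon,\gamma,\delta)=\frac{\ln(1/\gamma)\,\ln\big(1/(\epsilon\gamma\delta)\big)}{\gamma\,\epsilon^3}.$$

**Theorem 2.** *For every $\mathcal D_{\mathcal A}$ and every class $\mathcal U\subseteq\mathcal U_u$, SOUP satisfies*
$$\Pr\big[\,\hat a_p(v)\text{ is }(\epsilon_p,\gamma_p)\text{-optimal for }v,\ \text{ for all }p\ge1\text{ and all }v\in\mathcal U\,\big]\ \ge\ 1-\delta .$$
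*Phase $p$ always takes time $O\big(n_p\,T(\epsilon_p/2;n_p,\delta_p)\big)$. If $\epsilon_p,\gamma_p\le\frac12$ and $\delta_p\ge\gamma_p^{1/\epsilon_p}$, this is $O\big(V(\epsilon_p/64)\,\Phi(\epsilon_p,\gamma_p,\delta_p)\big)$.*

Taking $\mathcal U=\{u\}$ gives $H=0$ and recovers COUP's guarantee, with a pool within a constant factor of COUP's. The gap-dependent bound of Theorem 1 also applies within each phase. Suppose $\epsilon_p$ decreases geometrically and $\gamma_p$ does not increase, as in the schedule $\epsilon_p=e^{-p/6}$, $\gamma_p=e^{-p/3}$ used for COUP. Then the worst-case bounds grow geometrically, so the bound for phase $p$ also covers all earlier phases up to a constant depending on the schedule.

## 5 Worst-Case Evaluation

We first show that the time bound of Theorem 2 is optimal, and then compare it with the time COUP needs for a single utility.

### 5.1 A Matching Lower Bound

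A procedure may draw configurations from $\mathcal D_{\mathcal A}$ and learns about a drawn configuration only by running it. It may choose draws, runs and captimes adaptively and at random. It may also resume a capped run, paying only for the extra time. It must stop after finitely many steps almost surely and return a selector. It *succeeds* if $\hat a(v)$ is $(\epsilon,\gamma)$-optimal for $v$ for every $v\in\mathcal U$.

**Theorem 3.** *Let $u$ be continuous, let $0<\epsilon,\gamma,\delta\le1/512$, and suppose $\mathcal U$ contains every utility function $v$ with $u-128\epsilon\le v\le u$. There is a distribution $\mathcal D_{\mathcal A}$ with the following properties.*

1. *Every set that contains an $(\epsilon,\gamma)$-optimal configuration for each $v\in\mathcal U$ has size $\Omega\big(\epsilon^{-1}\gamma^{-1}\ln(1/\gamma)\big)$.*
2. *Every procedure that succeeds with probability at least $1-\delta$ has expected time $\Omega\big(V(256\epsilon)\,\Phi(\epsilon,\gamma,\delta)\big)$.*

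A small example shows how monotone utilities can single out a few configurations. Let configuration $x\in(0,1)$ take time $x$ or $2-x$ with equal probability. For $0<x_1<x_2<1$, the utility $\frac12\mathbf 1[t\le x_2]+\frac12\mathbf 1[t\le2-x_1]$ gives value $\frac34$ to every $x\in[x_1,x_2]$ and $\frac12$ to all others. A good pool must therefore meet every interval of probability $\gamma$.

The proof replaces intervals with four-dimensional boxes, and fits order $1/\epsilon$ independent copies of this construction into a thin band below $u$. It then gives half of the configurations a defect that is expensive to detect.

Part 1 shows that COUP's pool can be inadequate with certainty, however carefully its members are evaluated. This happens once $\epsilon_p^{-1}\ln(1/\gamma_p)$ exceeds a large constant times $\ln(p/\delta)$. The theorem also shows how little approximate knowledge of the utility helps. If all of $\mathcal U$ lies within $\epsilon_p/4$ of one utility function, then SOUP's bounds are those for a single utility. A band of width $128\epsilon_p$ is already as hard as all of $\mathcal U_u$.

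Theorem 2 matches part 2 unless $\delta$ is extremely small. A variant described in Appendix B removes that restriction.

**Theorem 4.** *For all $0<\epsilon,\gamma,\delta\le\frac12$ and $\mathcal U\subseteq\mathcal U_u$, there is a procedure that, on every $\mathcal D_{\mathcal A}$, succeeds with probability at least $1-\delta$ in expected time $O\big(V(\epsilon/24)\,\Phi(\epsilon,\gamma,\delta)\big)$.*

Thus, under the hypotheses of Theorem 3, the optimal worst-case expected time $T^*$ satisfies
$$c\,V(256\epsilon)\,\Phi(\epsilon,\gamma,\delta)\ \le\ T^*\ \le\ C\,V(\epsilon/24)\,\Phi(\epsilon,\gamma,\delta)$$
for absolute constants $c,C>0$.

COUP was evaluated on two utilities. The uniform utility is $\max\{1-t/\kappa_0,0\}$. The log-Laplace utility equals $1-t/(2\kappa_0)$ for $t<\kappa_0$ and $\kappa_0/(2t)$ afterwards. Both have $\kappa_0/4\le V(y)\le\kappa_0$ for $y\le\frac12$, so for both we obtain $T^*=\Theta\big(\kappa_0\,\Phi(\epsilon,\gamma,\delta)\big)$.

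### 5.2 Comparison to COUP

The next lemma concerns Algorithm 2 of Graham & Leyton-Brown (2025), with either of their captime doubling conditions.

**Lemma 4.** *For every $u$ and $p$, there is an input on which COUP, optimizing $u$ alone, cannot finish phase $p$ in total time less than*
$$\frac{\tau(\epsilon_p)}{2\gamma_p\epsilon_p^2}\,\ln\frac{3p^2}{\delta}\,\ln\frac{p^2}{\epsilon_p\gamma_p\delta}.$$

Assume $\epsilon_p,\gamma_p\le\frac12$. For $\mathcal U=\{u\}$, SOUP's upper bound has the order of this expression with $\tau(\epsilon_p)$ replaced by $V(\epsilon_p/64)$. For $\mathcal U=\mathcal U_u$, the ratio of SOUP's upper bound to this expression is
$$O\Big(\frac{V(\epsilon_p/64)}{\epsilon_p\,\tau(\epsilon_p)}\,\ln\frac1{\gamma_p}\Big).$$

For the log-Laplace utility, $\tau(\epsilon)=\kappa_0/(2\epsilon)$, so the ratio is $O(\ln(1/\gamma_p))$. In this case the time saved on long runs pays for the larger pool. If $u$ decays like $t^{-s}$ with $0<s<1$, the ratio is of order $\epsilon_p^{\min\{1,\,1/s-1\}}$, up to logarithms and constants depending on $u$. SOUP then covers all of $\mathcal U_u$ with a polynomially better worst-case dependence on $\epsilon_p$ than COUP has for $u$. For the uniform utility an extra factor of $1/\epsilon_p$ remains, and Theorem 3 shows that it cannot be avoided.

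## 6 Conclusion

We have shown that COUP's guarantee can be made for all utility functions in $\mathcal U_u$ at once, and we have determined the worst-case time this requires, up to constant factors in time and accuracy. Our results are theoretical and our constants are not optimized. The comparison with COUP concerns worst cases, and we do not claim that SOUP is faster on every input. SOUP adapts its evaluation effort to the gaps but fixes its pool size in advance. Finding the best pool size for each individual input is a natural next question.

## A Deferred Proofs

An *initial interval* is a set of the form $[0,t)$ or $[0,t]$, including $\emptyset$ and $[0,\infty)$. The upper level sets of a utility function are initial intervals.

### Lemma 1

*Proof.* Note that $\alpha/4<2^{-K}\le\alpha/2$. Hence $m4^{-k}\ge1$ and $m_k\le2m4^{-k}$ for $k\le K$. The time is at most
$$\sum_{k=1}^Km_k\,\tau(2^{-k})\le2m\int_0^\infty\sum_{k=1}^K4^{-k}\,\mathbf 1[u(t)>2^{-k}]\,dt\le\frac83\,m\,V(\alpha/4),$$
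because the inner sum is at most $\frac43u(t)^2$ and vanishes when $u(t)\le\alpha/4$. This proves the time bound.

For accuracy, let $q_k=\mathcal D_a(B_k)$ and
$$D_k=\sup_I\Big|\frac1{m_k}\sum_{j}\mathbf 1[t_{kj}\in I\cap B_k]-\mathcal D_a(I\cap B_k)\Big|,\qquad Z=\sum_{k=1}^K2^{1-k}D_k,$$
where $I$ ranges over initial intervals. Take any $v\in\mathcal U_u$. On $B_k$ we have $v(t)=\int_0^{2^{1-k}}\mathbf 1[v(t)>y]\,dy$, so band $k$ contributes an error of at most $2^{1-k}D_k$. Outside $B_1\cup\dots\cup B_K$ we have $v\le\alpha/2$. Therefore
$$\sup_{v\in\mathcal U_u}|\widehat U_a(v)-U_a(v)|\le Z+\alpha/2 .$$

Let $0\le\lambda\le1$, and let $\xi_j$ be independent uniform signs. Let $Y\sim\mathrm{Bin}(m_k,q_k)$ count the $t_{kj}$ that lie in $B_k$. Given the runtimes, sort these $Y$ values. Each sum $\sum_j\xi_j\mathbf 1[t_{kj}\in I\cap B_k]$ is then one of the positions $S_0,\dots,S_Y$ of a simple random walk. Lévy's inequality gives $\Pr[\max_l|S_l|\ge x]\le2\Pr[|S_Y|\ge x]$. Thus
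$$
\begin{aligned}
\mathbb E\,e^{\lambda m_kD_k}&\le\mathbb E\exp\Big(2\lambda\sup_I\Big|\sum_j\xi_j\mathbf 1[t_{kj}\in I\cap B_k]\Big|\Big)&&\text{(symmetrization)}\\
&\le2\,\mathbb E\,e^{2\lambda|S_Y|}&&\text{(Lévy)}\\
&\le4\,\mathbb E\,(\cosh2\lambda)^Y&&(e^{|x|}\le e^x+e^{-x})\\
&\le4\exp\big(m_kq_k(\cosh2\lambda-1)\big)&&\text{($Y$ is binomial)}\\
&\le4\exp(4\lambda^2m_kq_k)&&(\cosh x-1\le x^2\text{ on }[0,2]).
\end{aligned}
$$
Set $s=m\alpha/64$ and $\lambda_k=s2^{1-k}/m_k$. Then $\lambda_k\le\alpha2^K/32\le1$ and $4\lambda_k^2m_k\le16s^2/m$. The $D_k$ are independent, $sZ=\sum_k\lambda_km_kD_k$, and $\sum_kq_k\le1$. Markov's inequality now gives
$$\Pr[Z>\alpha/2]\le4^K\exp\Big(\frac{16s^2}m-\frac{s\alpha}2\Big)\le\frac{16}{\alpha^2}\,e^{-m\alpha^2/256}=\eta.\qquad\square$$

### Theorem 1

*Proof.* Suppose a configuration is run only in rounds with $\alpha_r\ge x/8$, where $x\in(0,1]$. By Lemma 1, the time spent on it is at most
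$$\sum_{r:\,\alpha_r\ge x/8}700\,\frac{V(\alpha_r/4)}{\alpha_r^2}\ln\frac{16n}{\alpha_r^3\delta}=O\big(T(x;n,\delta)\big),\tag{1}$$
since $V$ is non-increasing and $\alpha_r^{-2}$ grows geometrically. Every round has $\alpha_r>\epsilon/4$, so (1) always applies with $x=\epsilon$.

Each call to Estimate uses fresh instances. By a union bound, all calls are accurate except with probability $\sum_r\delta\alpha_r\le\delta$. Assume they are accurate. For $v\in\mathcal U$, let $i_v$ maximize $U_i(v)$ over $A$. In any round that $i_v$ enters, every $i\in I$ satisfies
$$\widehat U_{i_v}(v)\ge U_{i_v}(v)-\alpha_r\ge U_i(v)+\Delta_i-\alpha_r\ge\widehat U_i(v)+\Delta_i-2\alpha_r.\tag{2}$$
Since $\Delta_i\ge0$, the configuration $i_v$ is never removed. In the last round $\alpha_r\le\epsilon/2$, so
$$U_{\hat a(v)}(v)\ge\widehat U_{\hat a(v)}(v)-\epsilon/2\ge\widehat U_{i_v}(v)-\epsilon/2\ge U_{i_v}(v)-\epsilon .$$
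Finally, (2) holds for every $v\in\mathcal U$, so $i$ cannot survive a round with $4\alpha_r<\Delta_i$. Hence $i$ is run only in rounds with $\alpha_r\ge\Delta_i/8$, and (1) applies with $x=\max\{\Delta_i,\epsilon\}$. $\square$

### Lemma 2

*Proof.* A sup-norm ball with center $w$ and radius $\epsilon/2$ gives the bracket $(w-\epsilon/2,\,w+\epsilon/2)$. This proves the first bound in $H$.

For the second, let $k=\lceil2/\epsilon\rceil$ and $G=\lceil k/\zeta\rceil$. Let $P(\cdot)=\mathbb E_a[\mathcal D_a(\cdot)]$ be the runtime distribution of a random configuration. Define the *rank* of an initial interval $I$ to be $\lfloor G\,P(I)\rfloor\in\{0,\dots,G\}$. For each rank $r$ that occurs, let $J_r^-$ be the intersection and $J_r^+$ the union of all initial intervals of rank $r$. Initial intervals are nested, so each of these sets is the monotone limit of a sequence of intervals of rank $r$. Hence
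$$r/G\le P(J_r^-)\le P(J_r^+)\le(r+1)/G .$$

Given a utility function $v$, let $r_j$ be the rank of $I_j=\{t:v(t)\ge j/k\}$ for $j=1,\dots,k$, and set
$$w^-=\frac1k\sum_{j=1}^k\mathbf 1_{J^-_{r_j}},\qquad w^+=\frac1k+\frac1k\sum_{j=1}^k\mathbf 1_{J^+_{r_j}}.$$
We have $\sum_j\mathbf 1_{I_j}=\lfloor kv\rfloor$ and $J^-_{r_j}\subseteq I_j\subseteq J^+_{r_j}$, so $w^-\le v\le w^+$.

The random variable $U_a(w^+)-U_a(w^-)-1/k$ is nonnegative and has mean at most $1/G$. By Markov's inequality it exceeds $1/k$ with probability at most $k/G\le\zeta$. Since $2/k\le\epsilon$, the pair is an $(\epsilon,\zeta)$-bracket.

The bracket is determined by the non-increasing sequence $r_1,\dots,r_k$. The number of such sequences is at most
$$\binom{G+k}{k}\le\Big(\frac{e(G+k)}k\Big)^k\le\Big(e\Big(\frac1\zeta+\frac32\Big)\Big)^k\le\Big(\frac7\zeta\Big)^k.\qquad\square$$

### Lemma 3

*Proof.* Suppose an $(\epsilon,\zeta)$-bracket contains a measurable function $f$, and let $\gamma>\zeta$. With probability at least $\gamma-\zeta$, a random $a$ satisfies both $U_a(f)\ge OPT^\gamma(f)$ and $U_a(w^-)\ge U_a(f)-\epsilon$. Therefore
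$$OPT^{\gamma-\zeta}(w^-)\ge OPT^\gamma(f)-\epsilon.\tag{3}$$

Fix $p$ and take the $(\epsilon_p/2,\gamma_p/2)$-brackets of Lemma 2. They do not depend on the pool. For a given bracket, the probability that no $i\in\mathcal A_p$ has $U_i(w^-)\ge OPT^{\gamma_p/2}(w^-)$ is at most $e^{-n_p\gamma_p/2}$. By the choice of $n_p$, with probability at least $1-\delta_p$ every bracket has such an $i$. For any $v$ in that bracket,
$$
\begin{aligned}
U_i(v)&\ge U_i(w^-)&&(v\ge w^-)\\
&\ge OPT^{\gamma_p/2}(w^-)&&\text{(choice of $i$)}\\
&\ge OPT^{\gamma_p}(v)-\epsilon_p/2&&\text{(by (3))}.
\end{aligned}
$$
The lemma follows because $\sum_p\delta_p=\pi^2\delta/24<\delta/2$. $\square$

### Theorem 2

*Proof.* Conditionally on the pool, the conclusion of Theorem 1 fails in phase $p$ with probability at most $\delta_p$. So with probability at least $1-\delta$ it holds in every phase and, by Lemma 3, every phase is representative. Then for all $p$ and all $v\in\mathcal U$,
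$$U_{\hat a_p(v)}(v)\ge\max_{i\in\mathcal A_p}U_i(v)-\epsilon_p/2\ge OPT^{\gamma_p}(v)-\epsilon_p .$$
The first time bound is that of Theorem 1. Under the additional conditions, both $H(\epsilon_p/2,\gamma_p/2)$ and $\ln(1/\delta_p)$ are $O(\epsilon_p^{-1}\ln(1/\gamma_p))$. Hence $n_p=O(\epsilon_p^{-1}\gamma_p^{-1}\ln(1/\gamma_p))$ and $\ln n_p=O\big(\ln\frac1{\epsilon_p\gamma_p}\big)$, which gives the second. $\square$

### Theorem 3

We use the following result, which is Theorem 2 in the arXiv version of Pach & Tardos (2013) with the points rescaled into the unit cube. Inequalities between vectors are coordinatewise.

**Theorem (Pach & Tardos).** *There is an absolute constant $c_0>0$ such that for every $0<\zeta<2^{-6}$ there is a finite set $X\subset(0,1)^4$ with the following property. If $S\subseteq X$ and $|S|<c_0\zeta^{-1}\ln(1/\zeta)$, then for some $z\in[0,1]^4$ the box $\{x\in X:x\le z\}$ has at least $\zeta|X|$ points and is disjoint from $S$.*

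*Proof of Theorem 3.* Take this set $X$ for $\zeta=4\gamma$, and put $Q=c_0\zeta^{-1}\ln(1/\zeta)$. Set
$$h=64\epsilon,\qquad d=\Big\lfloor\frac1{4h}\Big\rfloor,\qquad\beta=4h=256\epsilon,\qquad\tau=\tau(\beta),\qquad V=V(\beta).$$
Then $d\ge1/(512\epsilon)$. Also $V>0$, because $u$ is continuous, $u(0)=1$ and $\beta\le\frac12$.

**Step 1: the utilities.** For $j=0,\dots,2d$, let $s_j$ be the first time at which $u=1-jh$. Call $[s_{j-1},s_j)$ *window $j$*, and let $\varphi_j$ be the increasing affine bijection from $[0,4)$ onto it. For $g\in\{1,\dots,d\}$, windows $g$ and $2d+1-g$ belong to *group $g$*.

For $z=(z_1,\dots,z_d)$ with each $z_g\in[0,1]^4$, define $v_z$ on a window $j$ of group $g$ by
$$v_z(\varphi_j(r))=1-(j+1)h+\frac h4\sum_{l=1}^4\mathbf 1[r\le l-1+z_{g,l}].$$
For $t\ge s_{2d}$, let $v_z(t)=\max\{u(t)-h,0\}$.

On window $j$, the function $v_z$ is non-increasing with values in $[1-(j+1)h,\,1-jh]$, while $u$ takes values in $[1-jh,\,1-(j-1)h]$. Also $v_z(s_{2d})=1-(2d+1)h>0$. So $v_z$ is a utility function with $u-2h\le v_z\le u$, and hence $v_z\in\mathcal U$.

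**Step 2: the configurations.** Each draw from $\mathcal D_{\mathcal A}$ is a new configuration. It has a uniformly random *type* $(g,x)\in\{1,\dots,d\}\times X$ and an independent uniform *sign* $b\in\{+1,-1\}$. Given types and signs, runtimes are independent across configuration–instance pairs. Fix a time $t_\infty$ with $u(t_\infty)\le h$, and note that $t_\infty>\max\{\tau,s_{2d}\}$ and $v_z(t_\infty)=0$. A run is of one of two kinds, each with probability $\frac12$.

- A *marker* run takes time $\varphi_j(l-1+x_l)$, where $j$ is uniform on $\{g,2d+1-g\}$ and $l$ is independently uniform on $\{1,2,3,4\}$.
- A *diffuse* run has hazard rate $\lambda_b(t)$ before $t_\infty$, and ends at $t_\infty$ if it has not ended earlier. Both rates are zero for $t\ge\tau$, and for $t<\tau$ they are
$$\lambda_-(t)=\frac{u(t)^2}{V},\qquad\lambda_+(t)=\frac{u(t)^2+\beta u(t)}{V}.$$

At $r=l-1+x_l$, the sum in the definition of $v_z$ equals $4-l+\mathbf 1[x_l\le z_{g,l}]$. The average of $j+1$ over the two windows of any group is $d+\frac32$. Writing $W_b(z)$ for the expected value of $v_z$ on a diffuse run, we obtain
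$$U_{(g,x,b)}(v_z)=\frac12\Big(1-\big(d+\tfrac32\big)h+\frac{3h}8\Big)+\frac h{32}\,\big|\{l:x_l\le z_{g,l}\}\big|+\frac12W_b(z).\tag{4}$$

We have $\int\lambda_-=1$, and $\int(\lambda_+-\lambda_-)\le1$ because $u>\beta$ on $[0,\tau)$. For $y\ge0$, the initial interval $I_y=\{t:v_z(t)>y\}$ excludes $t_\infty$. A diffuse run therefore ends in $I_y$ with probability $1-\exp(-\int_{I_y}\lambda_b)$. Hence
$$
\begin{aligned}
W_+(z)-W_-(z)&=\int_0^1e^{-\int_{I_y}\lambda_-}\Big(1-e^{-\int_{I_y}(\lambda_+-\lambda_-)}\Big)\,dy\\
&\ge\frac15\int_0^1\int_{I_y}(\lambda_+-\lambda_-)\,dt\,dy&&\big(e^{-1}(1-e^{-s})\ge s/5\text{ on }[0,1]\big)\\
&=\frac{\beta}{5V}\int_0^\tau v_z(t)\,u(t)\,dt&&\text{(Fubini)}\\
&\ge\beta/10&&\big(v_z\ge u-2h\ge u/2\text{ on }[0,\tau)\big).
\end{aligned}
$$

Let $R_z=\{(g,x):x\le z_g\}$, and call $z$ *heavy* if $R_z$ contains at least a $2\gamma$-fraction of the types. Suppose $z$ is heavy. By (4), the configurations with type in $R_z$ and sign $+1$ all attain the largest value of $U_a(v_z)$. They have probability at least $\gamma$, so that value is $OPT^\gamma(v_z)$. Every other configuration falls short of it by at least $\min\{h/32,\beta/20\}=2\epsilon$. Thus, for heavy $z$,
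$$a\text{ is }(\epsilon,\gamma)\text{-optimal for }v_z\iff a\text{ has type in }R_z\text{ and sign }+1.\tag{5}$$

**Step 3: many configurations are needed.** Let $N=\lceil dQ/2\rceil=\Omega(\epsilon^{-1}\gamma^{-1}\ln(1/\gamma))$, and let $S$ be a set of fewer than $N$ configurations. At least $d/2$ groups contain fewer than $Q$ members of $S$. For each such group $g$, the Pach–Tardos theorem gives a $z_g$ whose box contains at least a $4\gamma$-fraction of $X$ and avoids the points of those members. For the other groups take $z_g=0$, whose box is empty. Then $z$ is heavy and no member of $S$ has type in $R_z$. By (5), this proves part 1.

**Step 4: information about signs accumulates slowly.** Fix a procedure. Its *transcript* consists of its internal randomness and its observations. We add to it the type of each drawn configuration, the kind of each run started, and the runtime of each marker run. The laws of these extra observations do not depend on the signs.

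Let $b_i$ be the sign of the $i$-th configuration drawn. Let $L_i$ be the log-likelihood ratio of $b_i=+1$ against $b_i=-1$ from the observations of that configuration. The likelihood of the transcript factorizes over configurations. So, given the transcript, the signs are independent, with
$$\Pr[b_i=+1\mid\text{transcript}]=\frac1{1+e^{-L_i}},\qquad\mathbb E[b_i\mid\text{transcript}]=\tanh(L_i/2).\tag{6}$$

The value $L_i$ changes only when a diffuse run of $i$ is advanced from some elapsed time $s$ to a captime $s'>s$. Write $b=b_i$, let $t$ be the runtime, and let $t'=\min(t,s')$. The step costs at least $t'-s$, and it changes $b_iL_i$ by
$$\mathbf 1[t\le s',\,t<\tau]\,\ln\frac{\lambda_b(t)}{\lambda_{-b}(t)}-\int_s^{t'}(\lambda_b-\lambda_{-b}).$$
This change is at most $1+\ln2$ in absolute value. Given the past and all signs, its expectation is
$$\mathbb E\int_s^{t'}\Big(\lambda_b\ln\frac{\lambda_b}{\lambda_{-b}}-\lambda_b+\lambda_{-b}\Big)\le\frac{\beta^2}V\,\mathbb E[t'-s].$$
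Here the integrand is zero from time $\tau$ on. Before $\tau$, the inequality $\ln y\le y-1$ bounds it by $(\lambda_+-\lambda_-)^2/\lambda_-=\beta^2/V$.

Summing over the first $k$ steps, or until termination if that is earlier, gives $\mathbb E\sum_ib_iL_i\le(\beta^2/V)\,\mathbb E[\text{time}]$. By (6), the left side equals $\mathbb E\sum_iL_i\tanh(L_i/2)$, whose terms are nonnegative. Letting $k\to\infty$, Fatou's lemma shows that at termination
$$\mathbb E\sum_iL_i\tanh(L_i/2)\le\frac{\beta^2}V\,\mathbb E[\text{time}].\tag{7}$$

**Step 5: success requires much information.** Only finitely many sets $R_z$ exist. Fix one $z$ for each set that arises from a heavy $z$, and let $S$ be the set of configurations $\hat a(v_z)$ for these choices. The transcript determines $S$. If the procedure succeeds, then by (5) every member of $S$ has sign $+1$ and the types in $S$ meet $R_z$ for every heavy $z$. By Step 3, this forces $|S|\ge N$. So by (6), the variable
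$$\Psi=\mathbf 1[|S|\ge N]\prod_{i\in S}\frac1{1+e^{-L_i}}\in[0,1]$$
has mean at least $1-\delta$. By Markov's inequality, $\Psi\ge1-2\delta$ with probability at least $\frac12$. On that event, $|S|\ge N$ and
$$\sum_{i\in S}e^{-L_i}\le\frac1\Psi-1\le4\delta .$$
At least $N/2$ members of $S$ then have $L_i\ge\ln\frac N{8\delta}$. Since $N/\delta\ge64$, these members satisfy $L_i\ge\frac12\ln(N/\delta)$ and $\tanh(L_i/2)\ge\frac12$. The left side of (7) is therefore at least $\frac N{16}\ln(N/\delta)$, and
$$\mathbb E[\text{time}]\ge\frac{V\,N\ln(N/\delta)}{16\beta^2}.$$
Finally, $N/\delta$ is at least $64$ and is $\Omega(1/(\epsilon\gamma\delta))$, so $\ln(N/\delta)=\Omega\big(\ln\frac1{\epsilon\gamma\delta}\big)$. This proves part 2. $\square$

### Lemma 4

*Proof.* Let every run of every configuration take time $t_0$, where $t_0$ exceeds the stated bound. If any run completes, we are done, so suppose none does.

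In phase $p$, COUP holds $n\ge\gamma_p^{-1}\ln(3p^2/\delta)$ configurations. An unrun configuration has confidence bounds $0$ and $1$. One with $m_i\ge1$ runs at its current captime $\kappa_i\ge1$ has empirical capped utility $u(\kappa_i)$ and no completions. Its bounds are therefore
$$LCB_i=-\alpha_i,\qquad UCB_i=u(\kappa_i)+\big(1-u(\kappa_i)\big)\alpha_i,\qquad\text{where }\ \alpha_i^2\ge\frac{\ln(36p^2nm_i^2/\delta)}{2m_i}.$$
The phase ends only when $\max_iUCB_i-\max_iLCB_i<\epsilon_p$. No lower bound is positive, so this requires $UCB_i<\epsilon_p$ for every $i$. Hence $u(\kappa_i)<\epsilon_p$ and $\alpha_i<\epsilon_p$.

The first inequality gives $\kappa_i\ge\tau(\epsilon_p)$. The second gives $m_i\ge\epsilon_p^{-2}$, and substituting this into the logarithm gives $m_i\ge\frac1{2\epsilon_p^2}\ln\frac{p^2}{\epsilon_p\gamma_p\delta}$. The time spent is at least $\sum_im_i\kappa_i$. $\square$

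## B Very Small Failure Probabilities

When $\delta<\gamma^{1/\epsilon}$, both SOUP's pool size and its time per configuration grow with $\ln(1/\delta)$. To avoid the product, we adapt the two-stage design of Gong & Sellke (2023). The first stage estimates a target value for every utility from cheap evaluations of a large pool. The second stage looks for a small pool that meets all the targets. We count only the time spent on runs, and make no claim that the acceptance test in the second stage is computationally efficient.

Set $\alpha=\epsilon/6$, $\zeta=\gamma/64$ and $H=\lceil2/\alpha\rceil\ln(7/\zeta)$. Also set
$$n=\Big\lceil\frac{48}\gamma\Big(H+\ln\frac8\delta\Big)\Big\rceil,\qquad n'=\Big\lceil\frac{H+\ln4}\zeta\Big\rceil,\qquad R=\Big\lceil\log_2\frac4\delta\Big\rceil .$$

> **Algorithm 4**
>
> 1. Draw $n$ configurations and call Estimate$(a,\alpha,\zeta)$ on each. For $v\in\mathcal U$, let $\theta(v)$ be the $\lceil\gamma n/8\rceil$-th largest of the values $\widehat U_a(v)$.
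> 2. Repeat the following trial at most $R$ times. Draw a fresh batch of $n'$ configurations and call Estimate$(a,\alpha,\delta/(4Rn'))$ on each. If the batch satisfies $\max_a\widehat U_a(v)\ge\theta(v)-3\alpha$ for all $v\in\mathcal U$, accept it and return $\hat a(v)=\arg\max_a\widehat U_a(v)$.
> 3. If no batch is accepted, return any selector.

Running this with parameters $(\epsilon_p,\gamma_p,\delta_p)$ for $p=1,2,\dots$ makes it anytime, as in SOUP.

*Proof of Theorem 4.* Take at most $e^H$ $(\alpha,\zeta)$-brackets from Lemma 2. For each one, let $\mu^-=OPT^{\gamma/2}(w^-)$ and $\mu^+=OPT^{2\zeta}(w^+)$. By (3) and the monotonicity of quantiles, every $v$ in the bracket satisfies
$$\mu^-\ge OPT^\gamma(v)-\alpha,\qquad OPT^\zeta(w^-)\ge\mu^+-\alpha.\tag{8}$$

**First stage.** Fix a bracket. Call a draw *high* if its estimate is accurate and $U_a(w^-)\ge\mu^-$. Call it *exceptional* if its estimate is inaccurate or $U_a(w^+)>\mu^+$. A draw is high with probability at least $\gamma/2-\zeta\ge\gamma/4$, and exceptional with probability at most $3\zeta\le\gamma/16$.

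Draws are independent. By Chernoff bounds, more than $\gamma n/8$ are high and fewer than $\gamma n/8$ are exceptional, except with probability $e^{-\gamma n/32}+e^{-\gamma n/48}$. Let $\mathcal E$ be the event that this holds for every bracket. Then $\Pr[\mathcal E]\ge1-\delta/4$.

For $v$ in the bracket, high draws have $\widehat U_a(v)\ge\mu^--\alpha$, and draws that are not exceptional have $\widehat U_a(v)\le\mu^++\alpha$. So on $\mathcal E$, by (8),
$$OPT^\gamma(v)-2\alpha\le\theta(v)\le OPT^\zeta(w^-)+2\alpha.\tag{9}$$

**Second stage.** Condition on a first stage in $\mathcal E$. With probability at least $1-e^{H-\zeta n'}\ge\frac34$, a batch contains, for every bracket, a configuration with $U_a(w^-)\ge OPT^\zeta(w^-)$. With probability at least $\frac34$, all of the batch's estimates are accurate. When both hold, that configuration has $\widehat U_a(v)\ge OPT^\zeta(w^-)-\alpha\ge\theta(v)-3\alpha$ for every $v$ in the bracket, by (9). Each trial therefore accepts with probability at least $\frac12$, and all $R$ trials reject with probability at most $\delta/4$.

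All second-stage estimates are accurate except with probability $\delta/4$. So with probability at least $1-\delta$, the event $\mathcal E$ holds and a batch with accurate estimates is accepted. In that case, for all $v\in\mathcal U$,
$$U_{\hat a(v)}(v)\ge\theta(v)-4\alpha\ge OPT^\gamma(v)-6\alpha=OPT^\gamma(v)-\epsilon .$$

**Time.** The expected number of trials is at most $2+R\delta/4\le3$. By Lemma 1, the expected time is
$$O\bigg(\frac{V(\epsilon/24)}{\gamma\epsilon^2}\Big[\Big(H+\ln\frac1\delta\Big)\ln\frac1{\epsilon\gamma}+H\ln\frac{Rn'}{\epsilon\delta}\Big]\bigg).$$
We have $\ln\frac1{\epsilon\gamma}=O(H)$ and $\ln(Rn')=O\big(\ln\frac1{\epsilon\gamma\delta}\big)$, so the term in square brackets is $O\big(H\ln\frac1{\epsilon\gamma\delta}\big)$. Since $H=O(\epsilon^{-1}\ln(1/\gamma))$, the expected time is $O\big(V(\epsilon/24)\,\Phi(\epsilon,\gamma,\delta)\big)$. $\square$
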